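\documentclass[11pt]{article}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{geometry}
\usepackage[onehalfspacing]{setspace}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{lemma}{Lemma}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathbb{M}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\plim}{plim}

\begin{document}

\title{\textbf{A Short Proof of the Limit Theorem for Interactive Fixed Effects Dynamic Panel Regression with Measurement Error}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the limit theorem of Lee, Moon and Weidner (2012) for the least-squares minimum distance (LS-MD) estimator. One inequality and one identity, both exact in finite samples, replace the perturbation expansion of the objective function. The proof needs no instrument relevance condition beyond a nonzero dynamic coefficient. It also corrects two closed-form expressions in the asymptotic variance.

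\medskip
\noindent JEL Classification: C23, C26
\end{abstract}

\section{Introduction}

This note concerns the panel autoregression of Lee, Moon and Weidner (2012, hereafter LMW),
\begin{equation*}
Y_{it}^{\ast}=\alpha_0Y_{i,t-1}^{\ast}+\lambda_if_t+\epsilon_{it},\qquad
Y_{it}=Y_{it}^{\ast}+\eta_{it},\qquad i=1,\dots,N,\quad t=1,\dots,T.
\end{equation*}
The loadings $\lambda_i$ and the factor $f_t$ are unobserved scalars, and $\eta_{it}$ is a measurement error. The data $Y_{it}$ satisfy
\begin{equation}
Y_{it}=\alpha_0Y_{i,t-1}+\lambda_if_t+U_{it},\qquad
U_{it}=\epsilon_{it}+\eta_{it}-\alpha_0\eta_{i,t-1}. \label{model}
\end{equation}
The main result of LMW, their Theorem 3.2, is that the LS-MD estimator of $\alpha_0$ is asymptotically normal at rate $\sqrt{NT}$, with an incidental parameter bias, when $N$ and $T$ grow proportionally.

The only earlier proof we know is the one outlined by LMW. It applies the general theory of Moon, Shum and Weidner (2018), which rests on an expansion of the profile objective function that Moon and Weidner (2015, 2017) obtained from the perturbation theory of linear operators. One first shows consistency, under an additional relevance condition on the instruments, and then a preliminary rate of convergence. The terms of the expansion are then evaluated by adapting eleven auxiliary estimates of Moon and Weidner to serially correlated errors.

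Our contribution is a direct proof that uses none of these results. All lags of $Y$ have the same loading vector $\lambda$. The matrix to which the estimator fits a factor is therefore rank one plus noise at \emph{every} parameter value, and we can compare the estimator with an ordinary regression in which $\lambda$ is known. Comparing objective values gives an inequality, \eqref{ineq}, which yields consistency. The first-order conditions give an identity, \eqref{identity}, whose two terms converge to the two terms of the bias. The outside inputs are the ergodic theorem, a martingale central limit theorem, and the standard bound on the norm of a matrix with iid entries.

Several ingredients are borrowed. The decomposition \eqref{decomp} appears in the appendix of LMW. Projecting out the true loadings and bounding the remainder by a spectral norm follows the consistency argument of Moon and Weidner (2015). Bai (2009) starts from the normal equations and the eigenvector equation, and then expands the estimated factors; here the common loading vector makes that expansion unnecessary. The martingale decomposition is of the type used by Phillips and Solo (1992), and our last step is the minimum distance argument of Pakes and Pollard (1989).

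\section{LS-MD Estimation}

Fix $L\geq1$ and take $Z_{it}=(Y_{i,t-2},\dots,Y_{i,t-1-L})'$ as instruments. The estimator, which builds on an idea of Chernozhukov and Hansen (2006), has two steps. First, for each $\alpha$, let $\hat\gamma(\alpha)$ be the $\gamma$-component of a solution of
\begin{equation}
\min_{\gamma\in\mathbb{R}^L,\ a\in\mathbb{R}^N,\ v\in\mathbb{R}^T}\
\sum_{i=1}^N\sum_{t=1}^T\left(Y_{it}-\alpha Y_{i,t-1}-\gamma'Z_{it}-a_iv_t\right)^2. \label{LS}
\end{equation}
Second, given a symmetric positive definite matrix $W_{NT}^\gamma$, write $|x|_\ast=(x'W_{NT}^\gamma x)^{1/2}$ and choose $\hat\alpha$ to minimize $|\hat\gamma(\alpha)|_\ast$ over a set $\mathcal{A}\subseteq\mathbb{R}$, which may be the whole line. Ties may be broken in any measurable way, and an approximate minimizer $\hat\alpha\in\mathcal{A}$ is enough:
\begin{equation}
|\hat\gamma(\hat\alpha)|_\ast\leq\inf_{\alpha\in\mathcal{A}}|\hat\gamma(\alpha)|_\ast+o_p\big((NT)^{-1/2}\big). \label{MD}
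\end{equation}

\section{Asymptotic Results}

\begin{assumption}\label{ass}
(i) $\{\epsilon_{it}\}$ and $\{\eta_{it}\}$, $i\geq1$, $t\in\mathbb{Z}$, are independent arrays, each iid with mean zero and finite fourth moment. Their variances are $\sigma_\epsilon^2>0$ and $\sigma_\eta^2\geq0$.
(ii) $\{f_t\}$ is strictly stationary and ergodic with $\E f_t^2=\Sigma_f\in(0,\infty)$, and $N^{-1}\sum_i\lambda_i^2\to_p\Sigma_\lambda\in(0,\infty)$. The errors are independent of the $\sigma$-field $\mathcal{C}$ generated by all loadings and factors.
(iii) $W_{NT}^\gamma\to_pW^\gamma>0$.
(iv) $0<|\alpha_0|<1$, and $\alpha_0$ is interior to $\mathcal{A}$.
\end{assumption}

This is Assumption 3.1 of LMW, with four moments in place of more than eight and without bounds on $f_t$ and $\lambda_i$. The conditions that $\sigma_\epsilon^2>0$ and that $\alpha_0$ is interior are implicit there. As in their limit theory, $Y_{it}^\ast$ is the stationary solution; Section~\ref{s.disc} treats other initial conditions. Thus
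\begin{equation}
Y_{it}=\lambda_iF_t+X_{it},\qquad
F_t=\sum_{j\geq0}\alpha_0^jf_{t-j},\qquad
X_{it}=\eta_{it}+\sum_{j\geq0}\alpha_0^j\epsilon_{i,t-j}, \label{decomp}
\end{equation}
so that $F_t-\alpha_0F_{t-1}=f_t$ and $X_{it}-\alpha_0X_{i,t-1}=U_{it}$.

\begin{theorem}\label{t.cons}
If Assumption \ref{ass} holds, then $\hat\alpha\to_p\alpha_0$ as $N,T\to\infty$ at any relative rate.
\end{theorem}

LMW prove consistency under a further relevance condition, their Assumption 3.2. They observe that it can fail for every $\alpha_0$ when $f_t$ has a nonzero mean, and they leave open whether it is necessary. Theorem~\ref{t.cons} shows that it is not.

The limit distribution requires some notation. We write $|x|$ for the Euclidean norm, $\|A\|$ for the spectral norm, $\langle A,B\rangle=\tr(A'B)$, $\|A\|_F^2=\langle A,A\rangle$ and $\M_x=I-xx'/|x|^2$. The $N\times T$ matrices $Y_{-k}$, $X_{-k}$, $U$ have entries $Y_{i,t-k}$, $X_{i,t-k}$, $U_{it}$, and the column vectors $\lambda$, $f$, $F_{-k}$ have entries $\lambda_i$, $f_t$, $F_{t-k}$. The autocovariances of $X_{it}$, and those of $U_{it}$ at lags zero and one, are
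\begin{equation*}
c_h=\frac{\sigma_\epsilon^2\alpha_0^{|h|}}{1-\alpha_0^2}+\sigma_\eta^2\,1\{h=0\},\qquad
u_0=\sigma_\epsilon^2+(1+\alpha_0^2)\sigma_\eta^2,\qquad
u_1=-\alpha_0\sigma_\eta^2.
\end{equation*}
With $l,m=1,\dots,L$, define
\begin{gather}
G=(c_1,\dots,c_L),\qquad \Gamma=[c_{l-m}]_{lm},\qquad W=\Gamma^{-1}W^\gamma\Gamma^{-1}, \notag\\
\Omega=\big[u_0c_{l-m}+u_1(c_{l-m-1}+c_{l-m+1})\big]_{lm}, \label{Omega}\\
b_l=\plim_{N,T\to\infty}\frac{f'\,\E(X_{-l-1}'U)\,f+F_{-l-1}'\M_f\,\E(U'U)\,f}{N\,f'f},
\qquad b=(b_1,\dots,b_L)'. \label{bias}
\end{gather}
Section~\ref{s.const} shows that the last limit exists and gives its value. The matrix $[c_{l-m}]$ is positive definite in every dimension, because in a nontrivial combination of lags of $X_{it}$ the most recent $\epsilon$ cannot cancel. Also $G\neq0$, since $\alpha_0\neq0$. Hence $GWG'>0$.

\begin{theorem}\label{t.norm}
Let Assumption \ref{ass} hold, and let $N,T\to\infty$ with $N/T\to\kappa^2$, $0<\kappa<\infty$. Then
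\begin{equation*}
\sqrt{NT}\,(\hat\alpha-\alpha_0)\Rightarrow
\mathcal{N}\left(-\kappa\,\frac{GWb}{GWG'},\ \frac{GW\Omega WG'}{(GWG')^2}\right).
\end{equation*}
\end{theorem}

This is Theorem 3.2 of LMW: our $G$, $W$ and $b$ are the probability limits they define, and our $\Omega$ is the long-run variance defined in their appendix. Two of the closed forms printed for these quantities need correction, however.\footnote{We refer throughout to the March 2012 working paper version, posted on arXiv in May 2026, which includes the supplementary appendix.} Their expression for $W$ omits the two inverses, and their expression for $\Omega$ is $(u_0+2u_1)\Gamma$ instead of \eqref{Omega}. With that printed value of $\Omega$ the statement is false already for $L=1$, whenever $\sigma_\eta^2>0$. Section~\ref{s.const} verifies these claims.

\section{Comparison with Monte Carlo Simulations}

The simulations of LMW offer a check on \eqref{Omega}; we report no new ones. Their design has $L=1$, $\sigma_\epsilon^2=1$ and $\sigma_\eta^2=0.4$, and the asymptotic standard deviation of $\hat\alpha$ is $\sqrt{\Omega/(NT)}/|c_1|$.

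\begin{center}
Table 1. Standard deviation of $\hat\alpha$ for $N=T=100$

\medskip
\begin{tabular}{l||ccc}
 & $\alpha_0=0.2$ & $\alpha_0=0.5$ & $\alpha_0=0.8$\\ \hline\hline
Simulated (LMW, Table 1) & 0.067 & 0.023 & 0.009\\
Asymptotic, $\Omega$ from \eqref{Omega} & 0.0680 & 0.0229 & 0.0088\\
Asymptotic, $\Omega$ as printed in LMW & 0.0646 & 0.0207 & 0.0081
\end{tabular}
\end{center}

\noindent Formula \eqref{Omega} is closer to the simulated value in each column. The case $\alpha_0=0.2$ violates the relevance condition of LMW but is covered by both theorems above.

\section{Discussions}\label{s.disc}

\noindent\textbf{Initial Conditions:} Let $Y_{i,-L}^\ast$ differ from its stationary value by $\delta_i$, where $|\delta|^2=O_p(N)$ and the errors dated $t\geq0$ are independent of $(\delta,\mathcal{C})$. A start at zero is an example. Both theorems remain true with the same constants. Indeed, $U$ is unchanged, and $X_{-k}$ gains a term $\delta p_k'$, where $p_k=(\alpha_0^{t-k+L})_{t=1}^T$ has bounded norm for $0\leq k\leq L+1$. The proofs use the distribution of these matrices only through Lemmas \ref{l.lln} and \ref{l.clt}. The first is unaffected because $\|\delta p_k'\|_F=O_p(\sqrt N)$. In the second, $NTs$ and the bilinear forms change by $O_p(1)$ multiples of terms $\delta'\M_\lambda Uy$, with $y$ $\mathcal{C}$-measurable and $|y|=O_p(1)$. Given $(\delta,\mathcal{C})$, such a term has mean zero and variance at most $(u_0+2|u_1|)|\delta|^2|y|^2$. It is therefore $O_p(\sqrt N)$, which is negligible.

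\bigskip
\noindent\textbf{Scope of the Argument:} The proof relies on the regressor and the instruments having the same loadings as the outcome, which is automatic in model \eqref{model}. It does not replace the theory of Moon, Shum and Weidner (2018) for nonlinear models or for arbitrary external instruments.

\section{Appendix}

We disregard events whose probability tends to zero, such as $\lambda=0$ or $f=0$. Constants $C$ do not depend on $N$ or $T$. Two simple facts are used in both lemmas below.

\begin{itemize}
\item[(A)] \emph{Panel averages.} Let $\psi_{it}$ be a fixed integrable function of $(\epsilon_{i,t-j},\eta_{i,t-j})_{j\geq0}$. Then $(NT)^{-1}\sum_{i,t}\psi_{it}\to\E\psi_{11}$ in $L^1$. This holds because each row average converges in $L^1$ by the ergodic theorem, and all rows have the same law.

\item[(B)] \emph{The projection $\M_\lambda$ removes one row.} Let a bar denote the weighted sum over $i$ with weights $\lambda_i/|\lambda|$, so that $\bar A=A'\lambda/|\lambda|$ for an $N\times T$ matrix $A$. Then $A_1'\M_\lambda A_2=A_1'A_2-\bar A_1\bar A_2'$. Given $\mathcal{C}$, the sequences $\bar\epsilon_t$ and $\bar\eta_t$ are independent and iid, with mean zero and variances $\sigma_\epsilon^2$ and $\sigma_\eta^2$. So $(\bar X_t,\bar U_t)$ is generated in the same way as a single row $(X_{it},U_{it})$ and has the same second moments.
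\end{itemize}

\subsection{Proof of Consistency}

For $k=0,\dots,L+1$, split $Y_{-k}$ into its components along $\lambda$ and orthogonal to $\lambda$. By \eqref{decomp},
\begin{equation}
Y_{-k}=\lambda g_k'+B_k,\qquad g_k=F_{-k}+X_{-k}'\lambda/|\lambda|^2,\qquad B_k=\M_\lambda X_{-k}. \label{split}
\end{equation}

\begin{lemma}\label{l.lln}
For $0\leq j,k\leq L+1$, as $N,T\to\infty$,
\begin{equation*}
\|B_k\|\leq\|X_{-k}\|=O_p(\sqrt N+\sqrt T)
\qquad\text{and}\qquad
\langle B_j,B_k\rangle/(NT)\to_pc_{j-k}.
\end{equation*}
\end{lemma}

\begin{proof}
By Lata{\l}a (2005), an $N\times T$ matrix $A$ with iid mean zero entries satisfies $\E\|A\|\leq C(\E A_{11}^4)^{1/4}(\sqrt N+\sqrt T)$, with $C$ universal. Apply this to each term of the series for $X_{-k}$ in \eqref{decomp} and sum. For the second claim, (B) gives $\langle B_j,B_k\rangle=\langle X_{-j},X_{-k}\rangle+O_p(T)$, and (A) applies.
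\end{proof}

\noindent\textbf{Step 1: The regression with known loadings.} Given $(\alpha,\gamma)$, put $w=(w_0,\dots,w_{L+1})=(1,-\alpha,-\gamma')$ and
\begin{equation*}
R=\sum_kw_kY_{-k},\qquad g=\sum_kw_kg_k,\qquad B=\sum_kw_kB_k.
\end{equation*}
Then $R=\lambda g'+B$ and $\lambda'B=0$. Define a matrix $\hat\Gamma$, a row vector $\hat G$ and a column vector $s$ by
\begin{equation*}
\hat\Gamma_{lm}=\frac{\langle B_{l+1},B_{m+1}\rangle}{NT},\qquad
\hat G_l=\frac{\langle B_{l+1},B_1\rangle}{NT},\qquad
s_l=\frac{\langle B_{l+1},\M_\lambda U\rangle}{NT}.
\end{equation*}
Since $\M_\lambda U=B_0-\alpha_0B_1$, Lemma \ref{l.lln} gives $\hat\Gamma\to_p\Gamma$, $\hat G\to_pG$ and $s_l\to_pc_{l+1}-\alpha_0c_l=0$. Minimizing $\|B\|_F^2$ over $\gamma$ is an ordinary least squares problem, with solution
\begin{equation}
\tilde\gamma(\alpha)=\hat\Gamma^{-1}\big[s-\hat G'(\alpha-\alpha_0)\big]. \label{ols}
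\end{equation}

\noindent\textbf{Step 2: An inequality.} In \eqref{LS} we may take $|v|=1$, and the best $a$ is then $Rv$. What remains to be minimized over $(\gamma,v)$ is\footnote{By Lemma \ref{l.lln}, with probability tending to one, $Q\geq\|B\|_F^2-\|B\|^2\geq NT|w|^2/C$ for all $w$. On this event the minimum is attained for every $\alpha$.}
\begin{equation*}
Q=\|R\,\M_v\|_F^2=|\lambda|^2|\M_vg|^2+\|B\|_F^2-|Bv|^2.
\end{equation*}
Choosing $\gamma=\tilde\gamma(\alpha)$, and $v$ with $\M_vg=0$, shows that $\min Q\leq\min_\gamma\|B\|_F^2$. By Pythagoras' theorem, $\|B\|_F^2$ exceeds its minimum by $NT(\gamma-\tilde\gamma)'\hat\Gamma(\gamma-\tilde\gamma)$. Hence, for every $\alpha$, any minimizer $(\hat\gamma,v)$ of $Q$ satisfies
\begin{equation}
|\lambda|^2|\M_vg|^2+NT\,(\hat\gamma-\tilde\gamma)'\hat\Gamma(\hat\gamma-\tilde\gamma)\leq\|B\|^2. \label{ineq}
\end{equation}
Here and below, $R$, $g$ and $B$ are evaluated at $(\alpha,\hat\gamma(\alpha))$.

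\medskip
\noindent\textbf{Step 3: Conclusion.} We have $\|B\|\leq|w|\sum_k\|B_k\|$, and $\sum_k\|B_k\|=o_p(\sqrt{NT})$ by Lemma~\ref{l.lln}. So \eqref{ols} and \eqref{ineq} give
\begin{equation}
\big|\hat\gamma(\alpha)+\Gamma^{-1}G'(\alpha-\alpha_0)\big|\leq o_p(1)\,\big(1+|\alpha-\alpha_0|+|\hat\gamma(\alpha)|\big)
\quad\text{for all }\alpha\in\mathbb{R}, \label{unif}
\end{equation}
where the $o_p(1)$ factor does not depend on $\alpha$. Taking $\alpha=\alpha_0$ gives $\hat\gamma(\alpha_0)=o_p(1)$, and so $\hat\gamma(\hat\alpha)=o_p(1)$ by \eqref{MD}. Taking $\alpha=\hat\alpha$ now gives $(|\Gamma^{-1}G'|-o_p(1))\,|\hat\alpha-\alpha_0|\leq o_p(1)$. Since $G\neq0$, Theorem \ref{t.cons} follows. \qed

\subsection{Asymptotic Normality}

From now on $N/T\to\kappa^2$.

\begin{lemma}\label{l.clt}
(a) $\sqrt{NT}\,s\Rightarrow\mathcal{N}(0,\Omega)$.

\noindent(b) Let $A$ be $U$ or one of the $X_{-k}$, and let $x,y\in\mathbb{R}^T$ be $\mathcal{C}$-measurable with norms $O_p(1)$. Then $x'A'\M_\lambda Uy=x'\,\E(A'U)\,y+O_p(\sqrt N)$.
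\end{lemma}

\begin{proof}
(a) Let $\zeta_{it}=(X_{i,t-2},\dots,X_{i,t-1-L})'$. By (B), $NTs=\sum_{i,t}U_{it}\zeta_{it}-\sum_t\bar U_t\bar\zeta_t$. Collecting the terms in $\eta_{it}$ gives
\begin{equation}
\sum_{t=1}^TU_{it}\zeta_{it}=\sum_{t=1}^T\mu_{it}+\alpha_0(\eta_{iT}\zeta_{i,T+1}-\eta_{i0}\zeta_{i1}),
\qquad
\mu_{it}=\epsilon_{it}\zeta_{it}+\eta_{it}(\zeta_{it}-\alpha_0\zeta_{i,t+1}). \label{mart}
\end{equation}
Both $\zeta_{it}$ and $\zeta_{i,t+1}$ depend only on errors dated before $t$. So the $\mu_{it}$, listed row after row, are identically distributed martingale differences, with variance
\begin{equation*}
\sigma_\epsilon^2\Gamma+\sigma_\eta^2\operatorname{Var}(\zeta_{it}-\alpha_0\zeta_{i,t+1})=\Omega>0.
\end{equation*}
The boundary terms in \eqref{mart} are independent across $i$, with mean zero and bounded variance, so their sum is $O_p(\sqrt N)$. Applying \eqref{mart} to the barred row, given $\mathcal{C}$, shows that $\sum_t\bar U_t\bar\zeta_t=O_p(\sqrt T)$. Thus $\sqrt{NT}\,s=(NT)^{-1/2}\sum_{i,t}\mu_{it}+o_p(1)$.

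By McLeish (1974, Theorem 2.3), a martingale difference array $\xi_{nj}$ with $\sum_j\xi_{nj}^2\to_p\sigma^2>0$ and $\E\max_j\xi_{nj}^2\to0$ satisfies $\sum_j\xi_{nj}\Rightarrow\mathcal{N}(0,\sigma^2)$. Apply this to $z'\mu_{it}/\sqrt{NT}$ for a fixed $z\neq0$. The sum of squares tends to $z'\Omega z$ by (A). For every $\tau>0$, the expected maximal square is at most $\tau+\E[(z'\mu_{11})^2\,1\{(z'\mu_{11})^2>\tau NT\}]$, which tends to $\tau$. The Cram\'er--Wold device gives (a).

(b) For iid mean zero $\xi_t$ and fixed $x$, we have $\E(\sum_tx_t\xi_t)^4\leq3|x|^4\E\xi_1^4$. By Minkowski's inequality, the entries of $Ax$ and $Uy$ therefore have fourth moments at most $C|x|^4$ and $C|y|^4$, given $\mathcal{C}$. So $x'A'Uy=\sum_i(Ax)_i(Uy)_i$, a sum of conditionally independent terms, has conditional mean $x'\E(A'U)y$ and conditional variance at most $CN|x|^2|y|^2$. By (B), inserting $\M_\lambda$ subtracts $(x'\bar A)(\bar U'y)=O_p(1)$.
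\end{proof}

\noindent\textbf{Step 1: An identity.} Let $(\hat\gamma,v)$ minimize $Q$, and let $k=l+1$ with $1\leq l\leq L$. The normal equation for $\gamma_l$ is $\tr(Y_{-k}'R\,\M_v)=0$. The unit vector $v$ maximizes $|Rv|$, so it is an eigenvector of $R'R$, that is, $\M_vR'Rv=0$. By \eqref{split}, these two equations read
\begin{equation*}
|\lambda|^2g_k'\M_vg+\langle B_k,B\rangle-v'B_k'Bv=0,\qquad
|\lambda|^2(g'v)\,\M_vg+\M_vB'Bv=0.
\end{equation*}
By \eqref{ols}, $\langle B_k,B\rangle=NT[\hat\Gamma(\tilde\gamma-\hat\gamma)]_l$. Whenever $g'v\neq0$, eliminating $|\lambda|^2\M_vg$ gives
\begin{equation}
T\,\big[\hat\Gamma(\tilde\gamma-\hat\gamma)\big]_l
=v'\,\frac{B_k'B}{N}\,v+\left(\frac{\M_vg_k}{g'v}\right)'\frac{B'B}{N}\,v. \label{identity}
\end{equation}
As we show next, every vector and matrix on the right has norm $O_p(1)$. This is why consistency alone, without a rate, determines the limit.

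\medskip
\noindent\textbf{Step 2: The bias.} Let $\alpha=\alpha_{NT}$ be any random sequence with $\alpha_{NT}\to_p\alpha_0$. Then $\hat\gamma\to_p0$ by \eqref{unif}, so $w\to_p(1,-\alpha_0,0,\dots,0)$. Lemma \ref{l.lln} gives $\|B_j\|=O_p(\sqrt N)$ and $|g_j-F_{-j}|\leq\|X_{-j}\|/|\lambda|=O_p(1)$ for $0\leq j\leq L+1$. Also $|F_{-j}|=O_p(\sqrt T)$ and $|f|^2/T\to_p\Sigma_f$. It follows that
\begin{equation*}
\|B-\M_\lambda U\|=o_p(\sqrt N),\qquad |g-f|=o_p(|f|).
\end{equation*}
Put $v_0=f/|f|$, and choose the sign of $v$ so that $v'v_0\geq0$. By \eqref{ineq}, $|\M_vg|\leq\|B\|/|\lambda|=O_p(1)$. Therefore $|v-v_0|\leq\sqrt2\,|\M_vv_0|=o_p(1)$ and $g'v/|f|\to_p1$. In turn, $\M_vg_k/(g'v)$ is within $o_p(1)$ of $x=\M_fF_{-k}/|f|$, and $|x|=O_p(1)$. So the right side of \eqref{identity} equals
\begin{equation*}
\frac{v_0'X_{-k}'\M_\lambda Uv_0}{N}+\frac{x'U'\M_\lambda Uv_0}{N}+o_p(1)=b_l+o_p(1),
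\end{equation*}
by Lemma \ref{l.clt}(b) and \eqref{bias}. Together with \eqref{ols}, this proves that
\begin{equation}
\hat\gamma(\alpha_{NT})=q(\alpha_{NT})+o_p(1/T),\qquad\text{where}\quad
q(\alpha)=\hat\Gamma^{-1}\big[s-b/T-\hat G'(\alpha-\alpha_0)\big]. \label{affine}
\end{equation}

\noindent\textbf{Step 3: The minimum distance step.} Let $\hat W=\hat\Gamma^{-1}W_{NT}^\gamma\hat\Gamma^{-1}$, so that $\hat W\to_pW$. The function $q$ is affine, and $|q(\alpha)|_\ast$ is minimized over $\mathbb{R}$ at
\begin{equation*}
\check\alpha=\alpha_0+\frac{\hat G\hat W(s-b/T)}{\hat G\hat W\hat G'}.
\end{equation*}
By Lemma \ref{l.clt}(a), $\sqrt{NT}(s-b/T)\Rightarrow\mathcal{N}(-\kappa b,\Omega)$. Hence $\sqrt{NT}(\check\alpha-\alpha_0)$ has the limit stated in Theorem \ref{t.norm}. Moreover, $\check\alpha\in\mathcal{A}$ with probability tending to one, and $|q(\check\alpha)|_\ast\leq|q(\alpha_0)|_\ast=O_p(1/T)$.

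Both $\hat\alpha$ and $\check\alpha$ are consistent, so \eqref{affine} applies to each, and \eqref{MD} gives $|q(\hat\alpha)|_\ast\leq|q(\check\alpha)|_\ast+o_p(1/T)$. By Pythagoras' theorem,
\begin{equation*}
\hat G\hat W\hat G'\,(\hat\alpha-\check\alpha)^2=|q(\hat\alpha)|_\ast^2-|q(\check\alpha)|_\ast^2\leq o_p(1/T^2).
\end{equation*}
Thus $\sqrt{NT}(\hat\alpha-\check\alpha)=o_p(1)$, which proves Theorem \ref{t.norm}. \qed

\subsection{Evaluation of the Constants}\label{s.const}

It remains to check that the limit \eqref{bias} exists and that our constants are the ones LMW define.

\begin{itemize}
\item \emph{Existence of $b$.} Let $\rho_h=\E(f_tf_{t-h})/\Sigma_f$ and $\phi_k=\E(f_tF_{t-k})/\Sigma_f=\sum_{j\geq0}\alpha_0^j\rho_{k+j}$. The $(t,t')$ entry of $\E(X_{-k}'U)/N$ is $d_{t-t'-k}$, where $d_h=c_h-\alpha_0c_{h+1}$. Explicitly, $d_h=0$ for $h\leq-2$, $d_{-1}=-\alpha_0\sigma_\eta^2$, $d_0=\sigma_\epsilon^2+\sigma_\eta^2$, and $d_h=\alpha_0^h\sigma_\epsilon^2$ for $h\geq1$. The uncentered sample autocorrelations of $f$ are bounded by one, and they converge almost surely to the $\rho_h$ by the ergodic theorem. By dominated convergence,
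\begin{equation*}
\frac{f'\E(X_{-k}'U)f}{Nf'f}\to\sum_hd_h\rho_{k+h}=\sigma_\epsilon^2\phi_k+\sigma_\eta^2(\rho_k-\alpha_0\rho_{k-1}).
\end{equation*}
The matrix $\E(U'U)/N$ is tridiagonal with entries $u_0$ and $u_1$, so the ergodic theorem also gives
\begin{equation*}
\frac{F_{-k}'\M_f\E(U'U)f}{Nf'f}\to u_0\phi_k+u_1(\phi_{k-1}+\phi_{k+1})-\phi_k(u_0+2u_1\rho_1).
\end{equation*}
Adding the two limits at $k=l+1$, we obtain
\begin{equation*}
b_l=\sigma_\epsilon^2\phi_{l+1}+\sigma_\eta^2\big[\rho_{l+1}-\alpha_0\rho_l-\alpha_0(\phi_l+\phi_{l+2}-2\rho_1\phi_{l+1})\big].
\end{equation*}
The two traces by which LMW define $b_l$ are the two terms of \eqref{bias}. Their $\tilde f^0_{-l-1}$ is our $F_{-l-1}$, and the two expectations in their first trace add up to $\E(U'X_{-l-1})$.

\item \emph{The matrices $G$ and $W$.} LMW define these as the probability limits of $\hat G$ and $\hat W$, computed with $\M_\lambda Y_{-k}\M_f=B_k\M_f$ in place of $B_k$. This changes $\langle B_j,B_k\rangle$ by $v_0'B_j'B_kv_0=O_p(N+T)$, so the limits are our $G$ and $W=\Gamma^{-1}W^\gamma\Gamma^{-1}$.

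\item \emph{The matrix $\Omega$.} The appendix of LMW defines $\Omega$ as the sum of the autocovariances of $U_{it}\zeta_{it}$ at lags $0$ and $\pm1$. Given the errors dated $t-2$ and earlier, $U_{it}^2$ and $U_{it}U_{i,t-1}$ have means $u_0$ and $u_1$. The sum is therefore
\begin{equation*}
u_0\Gamma+u_1\E\big(\zeta_{it}\zeta_{i,t-1}'+\zeta_{i,t-1}\zeta_{it}'\big),
\end{equation*}
which is \eqref{Omega}. The printed value $(u_0+2u_1)\Gamma$ has $\Gamma$ in place of $\E(\zeta_{it}\zeta_{i,t-1}')$. For $L=1$ the asymptotic variance is $\Omega/c_1^2$, and the two values of $\Omega$ differ by $2\alpha_0\sigma_\eta^2(c_0-c_1)$. This is nonzero whenever $\sigma_\eta^2>0$.
\end{itemize}

\begin{thebibliography}{99}

\bibitem{Bai} Bai, J. (2009). Panel data models with interactive fixed effects. \emph{Econometrica} 77, 1229--1279.

\bibitem{CH} Chernozhukov, V. and C. Hansen (2006). Instrumental quantile regression inference for structural and treatment effect models. \emph{Journal of Econometrics} 132, 491--525.

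\bibitem{Lat} Lata{\l}a, R. (2005). Some estimates of norms of random matrices. \emph{Proceedings of the American Mathematical Society} 133, 1273--1282.

\bibitem{LMW} Lee, N., H. R. Moon and M. Weidner (2012). Analysis of interactive fixed effects dynamic linear panel regression with measurement error. \emph{Economics Letters} 117, 239--242.

\bibitem{McL} McLeish, D. L. (1974). Dependent central limit theorems and invariance principles. \emph{Annals of Probability} 2, 620--628.

\bibitem{MSW} Moon, H. R., M. Shum and M. Weidner (2018). Estimation of random coefficients logit demand models with interactive fixed effects. \emph{Journal of Econometrics} 206, 613--644.

\bibitem{MW15} Moon, H. R. and M. Weidner (2015). Linear regression for panel with unknown number of factors as interactive fixed effects. \emph{Econometrica} 83, 1543--1579. arXiv:2605.00614.

\bibitem{MW17} Moon, H. R. and M. Weidner (2017). Dynamic linear panel regression models with interactive fixed effects. \emph{Econometric Theory} 33, 158--195.

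\bibitem{PP} Pakes, A. and D. Pollard (1989). Simulation and the asymptotics of optimization estimators. \emph{Econometrica} 57, 1027--1057.

\bibitem{PS} Phillips, P. C. B. and V. Solo (1992). Asymptotics for linear processes. \emph{Annals of Statistics} 20, 971--1001.

\end{thebibliography}

\end{document}
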